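\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defin}{Definition}
\newtheorem{rema}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\adj}{adj}

\title{Identification of the worst risk in structural equation models with a random transfer matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear structural equation models (SEMs) whose transfer matrix $B$ is random and may depend arbitrarily on the noise. The system is observed without a shift and under $k$ unrecorded shifts. We ask for which new shifts the quadratic risk of a linear predictor is determined by the $k+1$ observed distributions. We assume that shifts are centred and independent of the system, that the $k$ training shifts have an exponential moment, that $I-B$ and its inverse are bounded, and that the noise has all moments. For every design and every structural restriction on $B$, we show that the functions of $B$ with identified expectation form a finite-dimensional space, and that each such expectation is a finite combination of observed moments. If arbitrary feedback is allowed among three or more variables, the risk is identified exactly when the covariance of the new shift lies in the span of the training covariances. If the shifts act on $m$ source variables other than the target, the same holds whenever the training covariances are linearly independent. Such designs therefore need $m(m+1)/2$ shifts to identify all risks. One redundant environment removes this obstruction. A shift with nonsingular covariance, applied once and then as a sum of two independent copies, identifies the risk under every shift of the sources. This gives an explicit worst-risk decomposition and a root-$n$ consistent estimator. In acyclic systems with $h$ known layers, a design with $2h(h+1)$ shifts identifies the risk under all shifts, whatever the number of variables.
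\end{abstract}

\section{Introduction}
Several methods for prediction under distribution shift start from a structural equation model of the form
\begin{equation}\label{sem}
Z=BZ+\epsilon+A,
\end{equation}
where $Z$ consists of a target $Y$ and $p$ covariates $X$, $\epsilon$ is noise, and $A$ is a shift whose law changes between environments. Anchor regression \citep{anchor}, causal regularization \citep{kania} and the method of \citet{drig} take $B$ to be deterministic. They express the worst quadratic risk over a set of unseen shifts through the observed environments. \citet{kw1,kw2} showed that such a decomposition survives when $B$ is random, so that causal effects may differ between units and be confounded with the noise. \citet{berar} describe the future environments directly through second moments. All these guarantees use only the first two moments of the data, and they cover a set of shifts whose shape is dictated by the training shifts. For deterministic coefficients, \citet{kostin} study the best achievable guarantee when this set is prescribed by the user.

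In this paper we determine what can be learned when $B$ is random and the entire distribution of each environment is available. First, we give a necessary and sufficient condition for identification that applies to every design and every structural restriction on $B$. Secondly, we find two settings in which the entire distributions identify no risks beyond those given by the known decomposition. One is arbitrary feedback, and the other is linear independence of the training covariances. Thirdly, we show that linearly \emph{dependent} shifts can identify every risk. Environments are usually required to be in general position \citep[for instance][]{irm}, but here general position is the obstacle. With $50$ shifted source variables, $1274$ shifts with linearly independent covariances leave some risks unidentified, whereas two suitably related shifts identify all of them.

Identification of random coefficients has a long history in the case where the exogenous variable is recorded \citep{beran,hhm,masten}. In that case \citet{hermann} identify moments of the coefficients from finitely many values of the regressors. Our shifts are not recorded, so we cannot condition on them. Moment identities that are free of a nuisance variable are the basis of functional differencing \citep{bonhomme}, and the use of ideals of analytic functions for nuisance parameters goes back to \citet{linnik}. Our decomposition combines the regression of squared residuals of \citet{hildreth} with the differencing of environments in the causal Dantzig \citep{dantzig}.

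Section~\ref{sec:model} introduces the model and states the general criterion, Theorem~\ref{main}. Theorem~\ref{feedback} applies it to systems with feedback and Theorem~\ref{indep} to linearly independent shifts. For the latter, Corollary~\ref{sdp} gives the sharp bound on the worst risk as a semidefinite program. Section~\ref{sec:redundant} treats redundant environments. Theorem~\ref{decomp} is the new worst-risk decomposition, Corollary~\ref{est} concerns its plug-in estimator, and Theorem~\ref{layers} covers acyclic systems in which every variable may be shifted. We close with a discussion in section~\ref{sec:disc}. The longer proofs are in section~\ref{sec:proofs}.

\section{Identification in a multi-environment setting}\label{sec:model}
Let $d=p+1$ and let $Z^A\in\R^d$ be the solution of \eqref{sem}, with the variables listed in any convenient order. With $C=(I-B)^{-1}$ and $Z^O=C\epsilon$ we have
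\begin{equation}\label{reduced}
Z^A=Z^O+CA.
\end{equation}
Structural knowledge, such as a graph, is expressed by a nonempty Borel set $\cC$ of invertible matrices. A \emph{system} is a joint law of $(B,\epsilon)$, or equivalently of $(C,Z^O)$, under which $C$ lies in a compact subset of $\cC$ and $Z^O$ has finite moments of all orders. The dependence between $B$ and $\epsilon$ is unrestricted.

A \emph{shift} is a centred, square integrable random vector that is independent of $(B,\epsilon)$. A \emph{design} consists of $A_0=0$ and shifts $A_1,\dots,A_k$ with $\E e^{a\|A_i\|}<\infty$ for some $a>0$. We write $S_i=\Cov(A_i)$. What is observed is the law of $Z^{A_i}$, separately for each $0\le i\le k$.

For $\beta\in\R^p$ let $b\in\R^d$ be the vector with $b^TZ=Y-\beta^TX$. Put $R_A(\beta)=\E[(b^TZ^A)^2]$ and $R_O=R_{A_0}$. For a positive semidefinite matrix $\Gamma$, the worst risk over the shifts bounded by $\Gamma$ is
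\begin{equation}\label{worst}
\cR_\Gamma(\beta)=\sup_{\Cov(A)\preccurlyeq \Gamma}R_A(\beta)=R_O(\beta)+\E\left[b^TC\Gamma C^Tb\right].
\end{equation}
The second equality follows from \eqref{reduced}, and every shift with covariance $\Gamma$ attains the supremum. If $\Gamma=\sum_i\lambda_iS_i$ with real $\lambda_i$, then
\begin{equation}\label{old}
\cR_\Gamma(\beta)=R_O(\beta)+\sum_{i=1}^k\lambda_i\left(R_{A_i}(\beta)-R_O(\beta)\right).
\end{equation}
For $\lambda_i=\gamma w_i^2$ this is the decomposition of \citet{kw1}. Our interest is in all other $\Gamma$.

\begin{defin}[Identification]
Fix $\cC$ and a design. Two systems are equivalent if they give the same law to $Z^{A_i}$ for each $0\le i\le k$. A quantity is identified if it takes the same value on any two equivalent systems.
\end{defin}

The definition treats the laws of the shifts as known, which strengthens our negative results. The positive results of section~\ref{sec:redundant} do not use these laws.

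\subsection{What finitely many environments identify}
Let $\cI$ be the space of functions $g:\cC\to\R$ for which there are polynomials $P_0,\dots,P_k$ with
\begin{equation}\label{identity}
g(C)=\sum_{i=0}^k\E\,P_i(z+CA_i)\qquad\text{for all fixed }z\in\R^d,\ C\in\cC.
\end{equation}
Every $g\in\cI$ is a polynomial in $C$, and $\cI$ contains the constants. We call a law $\mu$ on $\cC$ \emph{nondegenerate} if no nonzero element of $\cI$ vanishes $\mu$-almost everywhere.

\begin{thm}\label{main}
For every $\cC$ and every design the following hold.
\begin{itemize}
\item[(1)] The space $\cI$ is finite-dimensional.
\item[(2)] Let $\mu$ and $\mu'$ be laws with compact support in $\cC$, with $\mu'$ nondegenerate. There are equivalent systems in which $C$ has the laws $\mu$ and $\mu'$ if and only if $\int g\,d\mu=\int g\,d\mu'$ for all $g\in\cI$.
\item[(3)] Let $g:\cC\to\R$ be Borel and bounded on compact sets. Then $\E g(C)$ is identified if and only if $g\in\cI$.
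\end{itemize}
\end{thm}

The first two claims are proved in section~\ref{pfmain}.

\begin{proof}[Proof of the third claim]
If $g\in\cI$, then integrating \eqref{identity} over $(z,C)$ gives
\begin{equation}\label{moments}
\E g(C)=\sum_{i=0}^k\E P_i(Z^{A_i}),
\end{equation}
so $\E g(C)$ is identified. Suppose that $g\notin\cI$. Point evaluations span the dual of the finite-dimensional space $\cI+\R g$. Hence some finitely supported signed measure $\nu$ annihilates $\cI$ but not $g$. For the same reason there is a finitely supported nondegenerate law $\sigma$. Since $1\in\cI$, the measures $\nu^++\sigma$ and $\nu^-+\sigma$ have equal mass. We normalize them and apply the second claim.
\end{proof}

Thus any argument that identifies $\E g(C)$, whether it uses deconvolution, tails or infinitely many moments, can be replaced by the finite formula \eqref{moments}. Identification becomes a question about polynomial identities.

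\subsection{Systems with feedback}
When the structure is unrestricted, \eqref{old} already contains every identified risk.

\begin{thm}\label{feedback}
Let $d\ge3$, and suppose that $\cC$ contains $(I-B)^{-1}$ for every $B$ with zero diagonal for which the inverse exists. Then, for every design and every $\beta$, the worst risk $\cR_\Gamma(\beta)$ is identified if and only if $\Gamma$ lies in the span of $S_1,\dots,S_k$.
\end{thm}
\begin{proof}
Sufficiency is \eqref{old}. If $\cR_\Gamma(\beta)$ is identified, Theorem~\ref{main} provides polynomials $P_i$ such that
$$F(C)=\sum_i\E P_i(CA_i)-b^TC\Gamma C^Tb$$
vanishes on $\cC$. We show that $F$ is the zero polynomial. Otherwise let $F_n\ne0$ be its homogeneous part of highest degree. It is the pairing of $C^{\otimes n}$ with a tensor that is symmetric in its $n$ row indices and, separately, in its $n$ column indices. By polarization, $F_n$ is determined by its values at rank-one matrices.

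For $d\ge3$, the linear map from the edge weights of the complete graph on $d$ vertices to its vertex degrees is onto. So for all $x,y\in\R^d$ near $(1,\dots,1)$ there are positive weights whose Laplacian $L$ has diagonal entries $x_jy_j$. The matrix $M=\mathrm{diag}(y)^{-1}L\,\mathrm{diag}(x)^{-1}$ has unit diagonal and rank $d-1$, with $Mx=0$ and $y^TM=0$. Hence $\adj M=sxy^T$ for some $s\neq0$. Choose invertible matrices $M_j\to M$ with unit diagonal. Then
$$0=(\det M_j)^nF(M_j^{-1})\longrightarrow F_n(\adj M)=s^nF_n(xy^T).$$
The polynomial $F_n(xy^T)$ thus vanishes on an open set, so $F_n=0$, a contradiction.

Let $P_i^{(2)}$ be the quadratic part of $P_i$. The quadratic part of $F=0$, evaluated at $C=by^T$ for all $y$, gives $\|b\|^4\Gamma=\sum_iP_i^{(2)}(b)S_i$.
\end{proof}

\subsection{Linearly independent shifts}
We now consider the simplest acyclic structure. Write $Z=(U,W)$, where $U\in\R^m$ consists of source variables, $1\le m<d$, and $W$ responds to them through a random matrix $H$. That is,
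$$B=\begin{bmatrix}0&0\\H&0\end{bmatrix},\qquad \cC_m=\left\{\begin{bmatrix}I&0\\H&I\end{bmatrix}:H\in\R^{(d-m)\times m}\right\}.$$
We split $b=(b_U,b_W)$ and $A_i=(A_i^U,A_i^W)$ in the same way, and put $S_i^U=\Cov(A_i^U)$. Note that $b_W\neq0$ for every $\beta$ if the target belongs to $W$. A shift that acts only on $U$ is regarded as a vector in $\R^m$, and its covariance as an $m\times m$ matrix.

\begin{thm}\label{indep}
Let $\cC=\cC_m$ and suppose that $S_1^U,\dots,S_k^U$ are linearly independent. Let $\Gamma$ be the covariance of a shift of $U$ that lies outside their span, and let $b_W\ne0$.
\begin{itemize}
\item[(1)] Every $g\in\cI$ is an affine function of $H$ plus $\sum_i\tr(K_iHS_i^UH^T)$, for some symmetric matrices $K_i$. This claim does not involve $\Gamma$ or $b$.
\item[(2)] The worst risk $\cR_\Gamma(\beta)$ is not identified, in $\cC_m$ or in any larger model. Hence such a design needs $k=m(m+1)/2$ to identify all worst risks.
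\item[(3)] Suppose also that the shifts are Gaussian and act only on $U$. Take any system in which $(Z^O,H)$ has a density bounded below by a positive multiple of $e^{-\|z\|^2/(2\sigma^2)}$, for some $\sigma>0$, all $z$ and all $H$ in some ball. Then there is an equivalent system with a different value of $\cR_\Gamma(\beta)$.
\end{itemize}
\end{thm}

The third claim shows that the failure also occurs at ordinary systems with Gaussian noise. It is proved in section~\ref{pfindep}.

\begin{proof}[Proof of the first two claims]
Write $z=(u,w)$. The part of \eqref{identity} of degree two in $H$ is
$$\frac12\sum_{i=1}^k\E\left[(HA_i^U)^T\,\nabla_w^2P_i(z+A_i)\,HA_i^U\right],$$
and it does not depend on $z$. Let $n$ be the largest degree among the entries of $\nabla_w^2P_1,\dots,\nabla_w^2P_k$, and let $N_i(z)$ be the part of $\nabla^2_wP_i$ of degree $n$. If $n\ge1$, then $\sum_i\tr(N_i(z)HS_i^UH^T)=0$ for all $z$ and $H$. Taking $H=xy^T$ gives $\sum_i(x^TN_i(z)x)S_i^U=0$. So every $N_i$ vanishes, a contradiction. Hence $\nabla_w^2P_i$ is constant for $i\geq1$, which proves (1).

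If $\cR_\Gamma(\beta)$ were identified, then (1) and Theorem~\ref{main} would give $b_W^TH\Gamma H^Tb_W=\sum_i\tr(K_iHS_i^UH^T)$ for all $H$. Taking $H=b_Wy^T$ would place $\Gamma$ in the span of the $S_i^U$.
\end{proof}

The unidentified risks can still be bounded. Suppose that the shifts act only on $U$ and that $\sum_iS_i$ is nonsingular. The differences of second moments between environments are
$$\E\left[Z^{A_i}(Z^{A_i})^T\right]-\E\left[Z^O(Z^O)^T\right]=\begin{bmatrix}S_i&S_i\bar H^T\\ \bar HS_i&\bar HS_i\bar H^T+\Psi_i\end{bmatrix},$$
where $\bar H=\E H$ and $\Psi_i=\E[(H-\bar H)S_i(H-\bar H)^T]$. They determine $S_i$, $\bar H$ and $\Psi_i$. With $\bar v=b_U+\bar H^Tb_W$, define
$$\overline{\cR}_\Gamma(\beta)=R_O(\beta)+\bar v^T\Gamma\bar v+\inf\Big\{\sum_i\tr(K_i\Psi_i):\ \sum_iS_i\otimes K_i\succcurlyeq \Gamma\otimes b_Wb_W^T\Big\},$$
where the infimum is over symmetric matrices $K_i$. These take the place of the scalar weights in \eqref{old}. By a Schur complement, minimizing $\overline{\cR}_\Gamma$ over $\beta$ is a semidefinite program.

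\begin{corollary}\label{sdp}
In this setting $\cR_\Gamma(\beta)\le\overline{\cR}_\Gamma(\beta)$ for every system in $\cC_m$. Suppose that the $S_i$ are linearly independent, and let $\mu$ be any compactly supported law of $H$ with nonsingular covariance. For every $\beta$, $\Gamma$ and $\eta>0$ there is a system with $H\sim\mu$ that is equivalent to a system with $\cR_\Gamma(\beta)\ge\overline{\cR}_\Gamma(\beta)-\eta$.
\end{corollary}
\begin{proof}
Let $J=\Cov(\mathrm{vec}\,H)$. Then
$$\cR_\Gamma(\beta)=R_O(\beta)+\bar v^T\Gamma\bar v+\langle J,\Gamma\otimes b_Wb_W^T\rangle.$$
The matrix $J$ belongs to the set $\mathcal J$ of all $J'\succcurlyeq0$ with $\langle J',S_i\otimes K\rangle=\tr(K\Psi_i)$ for all $i$ and all symmetric $K$. The program in the definition of $\overline{\cR}_\Gamma$ is strictly feasible. By semidefinite duality its value is the maximum of $\langle J',\Gamma\otimes b_Wb_W^T\rangle$ over $\mathcal J$. This proves the bound.

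If $J\succ0$, then some positive definite $J'\in\mathcal J$ comes within $\eta$ of the maximum. Let $\mu'$ be the uniform law on the ellipsoid with mean $\bar H$ and covariance $J'$. It has a density, so it is nondegenerate. By Theorem~\ref{indep}(1) it agrees with $\mu$ on $\cI$, and Theorem~\ref{main}(2) applies.
\end{proof}

\begin{rema}
The minimizer is affected as well. Suppose that $W$ contains $Y$ and a covariate $X_j$, and that $\Gamma$ is outside the span of the $S_i$. Take a symmetric $D$ orthogonal to every $S_i$ but not to $\Gamma$, and use $J'=J+tD\otimes(e_Ye_j^T+e_je_Y^T)$ with small $t\neq0$ in the last proof. The two worst risks differ by $-2t\tr(D\Gamma)\beta_j$, so they have different minimizers.
\end{rema}

\section{Risk minimization with redundant environments}\label{sec:redundant}
An environment whose shift covariance is a combination of the others adds nothing to \eqref{old}. We now show that it can nevertheless identify every risk.

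\subsection{The worst-risk decomposition}
Let all shifts act on a block $U$ of $m$ variables, and assume that
\begin{equation}\label{source}
U^A=U^O+A.
\end{equation}
This holds in $\cC_m$. More generally, it holds whenever no directed path leads from a variable of $U$ to a variable of $U$. The remaining variables may have feedback.

Call $c_0,\dots,c_k\in\R$ a \emph{relation} of the design if
\begin{equation}\label{relation}
\sum_ic_i=0,\qquad\sum_ic_i\E A_i^{\otimes2}=0,\qquad\sum_ic_i\E A_i^{\otimes3}=0.
\end{equation}
These conditions can be checked from the observed laws, since the moments involved are differences of cumulants of $U^{A_i}$ and $U^O$. Write $U_i=U^{A_i}$, and define a linear map on symmetric $m\times m$ matrices by
$$\cL(\Lambda)=\sum_{i=0}^kc_i\Cov\left(U_i^T\Lambda U_i,\;U_iU_i^T\right).$$

\begin{thm}\label{decomp}
Assume \eqref{source} and \eqref{relation}. If $\cL(\Lambda)=\Gamma\succcurlyeq0$, then for every $\beta$
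\begin{equation}\label{new}
\cR_\Gamma(\beta)=R_O(\beta)+\sum_{i=0}^kc_i\Cov\left(U_i^T\Lambda U_i,\;\left(Y^{A_i}-\beta^TX^{A_i}\right)^2\right).
\end{equation}
In each of the following cases there is a relation for which $\cL$ is invertible, so that the worst risk is identified for every $m\times m$ matrix $\Gamma\succcurlyeq0$.
\begin{itemize}
\item[(1)] $S_1$ and $S_2$ are nonsingular, and $A_3$ is a sum of independent copies of $A_1$ and $A_2$. If $A_1$ and $A_2$ have the same law, this uses only two shifted environments.
\item[(2)] $A_i$ has the law of $t_iA$ for $i=1,2,3$, where $0<t_1<t_2<t_3$ and $A$ has a density.
\item[(3)] The shifts are Gaussian, and $(S_1,\dots,S_k)$ lies outside a Lebesgue null subset of the linear space $\{\sum_{i\ge1}c_iS_i=0\}$. Here $(c_1,\dots,c_k)$ is any fixed vector with entries of both signs, except one with just two nonzero entries that sum to zero.
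\item[(4)] The shifts are Gaussian with independent coordinates, $k=m+1$, and the variances lie outside a Lebesgue null set.
\end{itemize}
\end{thm}
\begin{proof}
By \eqref{reduced} the residual is $b^TZ^A=r+v^TA$, where $(U^O,r,v)$ is independent of $A$. With $Q=\E[vv^T]$ we have $\cR_\Gamma(\beta)=R_O(\beta)+\tr(Q\Gamma)$. Expand both arguments of
$$\Cov\left((U^O+A)^T\Lambda(U^O+A),\;(r+v^TA)^2\right)$$
by their degree in $A$. Since $\E A=0$, the terms of total degree at most three add up to an affine function of $(\E A^{\otimes2},\E A^{\otimes3})$. Its coefficients depend only on the system and on $\Lambda$, so \eqref{relation} removes these terms. The term of degree four is $\Cov(A^T\Lambda A,A^TQA)$. Therefore
\begin{equation}\label{four}
\sum_ic_i\Cov\left(U_i^T\Lambda U_i,(b^TZ^{A_i})^2\right)=\sum_ic_i\Cov\left(A_i^T\Lambda A_i,A_i^TQA_i\right).
\end{equation}
This holds for every $b\in\R^d$. For $b^TZ=x^TU$ we have $Q=xx^T$, which shows that
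$$\cL(\Lambda)=\sum_ic_i\Cov(A_i^T\Lambda A_i,A_iA_i^T).$$
So the right-hand side of \eqref{four} is $\tr(Q\cL(\Lambda))$, and \eqref{new} follows.

For (1) take $(c_0,\dots,c_3)=(1,-1,-1,1)$. For independent $A_1$ and $A_2$, the variables $A_1^T\Lambda A_1$, $A_2^T\Lambda A_2$ and $A_1^T\Lambda A_2$ are uncorrelated. Hence
$$\tr(\Lambda\cL(\Lambda))=\Var(2A_1^T\Lambda A_2)=4\tr(\Lambda S_1\Lambda S_2)>0\quad\text{for }\Lambda\ne0.$$

For (2) take $(c_1,c_2,c_3)\ne0$ with $\sum c_it_i^2=\sum c_it_i^3=0$. By the Vandermonde determinant $\sum c_it_i^4\ne0$. Thus $\tr(\Lambda\cL(\Lambda))=(\sum c_it_i^4)\Var(A^T\Lambda A)\neq0$ for $\Lambda\neq0$.

For Gaussian shifts $\cL(\Lambda)=2\sum_ic_iS_i\Lambda S_i$. In (3), $\det\cL$ is therefore a polynomial on the given linear space. It is nonzero at $S_i=t_iI$ whenever $\sum c_it_i=0\ne\sum c_it_i^2$. If no such $t$ existed, the form $\sum c_it_i^2$ would be divisible by $\sum c_it_i$ and so have rank at most two. Then only two coefficients, say $c_1$ and $c_2$, would be nonzero. Taking $(t_1,t_2)=(c_2,-c_1)$ would give $c_1+c_2=0$, which is excluded.

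In (4) let $s_a\in\R^{m+1}$ list the variances of coordinate $a$, and take $(c_1,\dots,c_k)\ne0$ orthogonal to $s_1,\dots,s_m$. The map $\cL$ multiplies the entry $\Lambda_{aa'}$ by $2\sum_ic_is_{ai}s_{a'i}$. This is nonzero if $s_1,\dots,s_m$ and the entrywise product of $s_a$ and $s_{a'}$ form a basis. Their determinant is a nonzero polynomial, as one sees by choosing $s_a$ and $s_{a'}$ first and then completing the basis.
\end{proof}

For $m\ge2$, one shifted environment is not enough in $\cC_m$ by Theorem~\ref{indep}, so the number two in case (1) is optimal. For Gaussian shifts the two theorems give a dichotomy. Every linearly independent design identifies only the risks in \eqref{old}. Almost every design with a given linear dependence, other than a repeated environment, identifies all of them.

The exact relation is not a fragile requirement. If the last two conditions in \eqref{relation} hold only approximately, the proof shows that the error in \eqref{four} is linear in their defects. The coefficients involve only $\Lambda$ and moments of $(U^O,r,v)$.

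\subsection{Estimation of the minimizer and minimal risk}
Suppose that a relation with invertible $\cL$ is known, as in case (1), and put $\Lambda=\cL^{-1}(\Gamma)$. By \eqref{four} we have $\cR_\Gamma(\beta)=b^T\Sigma b$, where
$$\Sigma=\E\left[Z^O(Z^O)^T\right]+\sum_ic_i\Cov\left(U_i^T\Lambda U_i,\;Z^{A_i}(Z^{A_i})^T\right)$$
is the second moment matrix of $Z^A$ for a shift with covariance $\Gamma$. Assume that $\E[X^O(X^O)^T]$ is nonsingular. Then so is $\Sigma_{XX}$, and the worst-risk minimizer and the minimal risk are
$$\beta_\Gamma=\Sigma_{XX}^{-1}\Sigma_{XY},\qquad R=\Sigma_{YY}-\Sigma_{YX}\beta_\Gamma.$$
Given $n_i$ i.i.d.\ observations from environment $i$, define $\hat\beta_\Gamma$ and $\hat R$ by replacing all moments with sample moments and all inverses with generalized inverses.

\begin{corollary}\label{est}
Under these assumptions, with the system and the design fixed, $(\hat\beta_\Gamma,\hat R)\to(\beta_\Gamma,R)$ almost surely as $n=\min_in_i\to\infty$, and the error is $O_P(n^{-1/2})$.
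\end{corollary}
\begin{proof}
The estimators are functions of the sample moments of order at most four. These functions are smooth near the population moments, since $\cL$ and $\Sigma_{XX}$ are invertible. The claims follow from the law of large numbers and the delta method.
\end{proof}

\subsection{Acyclic systems}
We now drop \eqref{source}. Suppose that the variables are divided into $h\ge2$ known layers, and that $B_{jj'}=0$ unless $j'$ lies in an earlier layer than $j$. All other entries of $B$ may be random, and every variable may be shifted, including the target. The symbol $\oplus$ denotes a sum of independent copies.

\begin{thm}\label{layers}
In the layered model the following hold, even if the laws of the shifts are unknown.
\begin{itemize}
\item[(1)] Let $A$ be a shift whose covariance is nonsingular and block diagonal with respect to the layers. Let $A_i$ be a sum of $i$ independent copies of $A$, for $1\le i\le 2^{h-1}$. Then $\cR_\Gamma(\beta)$ is identified for every $\beta$ and every block diagonal $\Gamma$.
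\item[(2)] For each layer $l$ let $D_l$ and $D_l'$ be shifts of that layer alone. Suppose that their covariances $V_l$ and $V_l'$ are nonsingular on the layer and that $V_l^{-1}V_l'$ has distinct eigenvalues. Let the design contain, for each $l$, the four shifts
$$D_l,\qquad D_l',\qquad D_l\oplus D_l,\qquad D_l\oplus D_l',$$
and also each of these plus an independent copy of $D_j$, for each $j<l$. This design has $2h(h+1)$ shifts, and it identifies $\cR_\Gamma(\beta)$ for every $\beta$ and every $\Gamma$.
\end{itemize}
\end{thm}

The proof is in section~\ref{pflayers}. The first design needs no targeted intervention, and it covers all shifts with independent coordinates. The size of neither design depends on $p$. For comparison, let $m$ be the number of variables before the last layer. The layered model contains $\cC_m$. By Theorem~\ref{indep}, a design whose covariances are linearly independent on these $m$ variables needs at least $m$ shifts for the first conclusion and $m(m+1)/2$ for the second.

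\section{Discussion}\label{sec:disc}
We have seen that finitely many environments identify only a finite-dimensional space of moments of a random transfer matrix. Which risks belong to this space depends on the structure and on the linear relations between the shifts. For the design of experiments, repeating or combining perturbations can therefore be worth more than adding new ones.

Some restrictions should be kept in mind. \citet{kw1} allow the training shifts to depend on $B$. Our negative results remain true in that larger model, but the positive results use independence. Identification here means identification at every system. Theorem~\ref{indep}(3) exhibits a large class of systems at which it fails, but at special systems, for instance when $H$ is deterministic, more can be learned. The new formulas use higher moments and may have larger variance than \eqref{old}. Finally, we have no explicit bound on the degrees of the polynomials in Theorem~\ref{main}, and we do not know the optimal dependence on $h$ in Theorem~\ref{layers}.

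\section{Additional proofs}\label{sec:proofs}
Throughout, $\hat f(\xi)=\int e^{\ii\xi^Tz}f(z)\,dz$, and $\phi_i$ is the characteristic function of $A_i$.

\subsection{Proof of parts 1 and 2 of Theorem \ref{main}}\label{pfmain}
Let $\mathcal O$ be the ring of convergent power series in $\xi\in\mathbb C^d$, let $\fm$ be the ideal of series that vanish at $0$, and let $\cF=\mathcal O^{k+1}$. The ring $\mathcal O$ is local and Noetherian \citep[Chapter II]{gunning}. We use three standard consequences, namely Nakayama's lemma, the Artin--Rees lemma and Krull's intersection theorem \citep[Chapters 2 and 10]{atiyah}.

\begin{lemma}\label{algebra}
Let $\cM$ be a submodule of $\cF$.
\begin{itemize}
\item[(a)] The complex vector space $\cM/\fm\cM$ is finite-dimensional, and any elements of $\cM$ whose classes span it generate $\cM$.
\item[(b)] There is an $N$ with $\cM\cap\fm^N\cF\subseteq\fm\cM$.
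\item[(c)] $\bigcap_n(\cM+\fm^n\cF)=\cM$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of parts 1 and 2]
The functions $\phi_i$ are analytic near $0$, because the shifts have an exponential moment. Put
$$\Phi_C(\xi)=\left(\phi_0(C^T\xi),\dots,\phi_k(C^T\xi)\right)\in\cF,$$
and let $\cM$ be the submodule generated by $\{\Phi_C:C\in\cC\}$.

\medskip\noindent\textbf{Step 1}: Identify $\cI$ with the dual of $\cM/\fm\cM$.\\
For complex polynomials $P=(P_0,\dots,P_k)$ define
$$\ell_P(F)=\sum_i\left(P_i(-\ii\nabla)F_i\right)(0),\qquad F\in\cF.$$
These are exactly the linear functionals on $\cF$ that vanish on some $\fm^n\cF$. Since $e^{\ii\xi^Tz}\phi_i(C^T\xi)$ is the characteristic function of $z+CA_i$,
\begin{equation}\label{jet}
\ell_P\left(e^{\ii\xi^Tz}\Phi_C\right)=\sum_i\E P_i(z+CA_i).
\end{equation}

Suppose that \eqref{identity} holds. Differentiating \eqref{jet} in $z$ at $0$ gives $\ell_P(\xi^\alpha\Phi_C)=0$ for every multi-index $\alpha\ne0$. As $\ell_P$ involves only finitely many Taylor coefficients, it vanishes on $\fm\cM$. Moreover $g(C)=\ell_P(\Phi_C)$.

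Conversely, let $\ell$ be a linear functional on $\cM$ that vanishes on $\fm\cM$. By Lemma~\ref{algebra}(b) it is well defined on the image of $\cM$ in $\cF/\fm^N\cF$, so it extends to some $\ell_P$. Since $(e^{\ii\xi^Tz}-1)\Phi_C\in\fm\cM$, equation \eqref{jet} shows that $g_\ell(C)=\ell(\Phi_C)$ satisfies \eqref{identity} with complex polynomials. Its real and imaginary parts lie in $\cI$.

The classes of the $\Phi_C$ span $\cM/\fm\cM$. Hence $\ell\mapsto g_\ell$ is a bijection from the dual of $\cM/\fm\cM$ onto $\cI+\ii\cI$. Lemma~\ref{algebra}(a) now gives part 1.

\medskip\noindent\textbf{Step 2}: Find an analytic relation between $\mu$ and $\mu'$.\\
Necessity in part 2 follows from \eqref{moments}, so assume that $\mu$ and $\mu'$ agree on $\cI$. For a finite signed measure $\nu$ with compact support in $\cC$, put $\Phi_\nu=\int\Phi_C\,d\nu$. This is analytic near $0$. For each $n$, its class modulo $\fm^n\cF$ lies in the finite-dimensional span of the classes of the $\Phi_C$. By Lemma~\ref{algebra}(c), $\Phi_\nu\in\cM$. Every functional $\ell$ from Step 1 extends to some $\ell_P$, so
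$$\ell(\Phi_\nu)=\int g_\ell\,d\nu.$$
It follows that $\Phi_\mu-\Phi_{\mu'}\in\fm\cM$.

If $\ell(\Phi_{w\mu'})=0$ for all bounded real Borel functions $w$, then $g_\ell=0$ $\mu'$-almost everywhere, and $\ell=0$ by nondegeneracy. By Lemma~\ref{algebra}(a), finitely many elements $\Phi_{w_j\mu'}$ therefore generate $\cM$. So there are $f_j\in\fm$ and $\delta_0>0$ such that
\begin{equation}\label{syzygy}
\Phi_\mu(\xi)=\Phi_{\mu'}(\xi)+\sum_jf_j(\xi)\Phi_{w_j\mu'}(\xi)\qquad\text{for }\xi\in\R^d,\ \|\xi\|<3\delta_0,
\end{equation}
with the $f_j$ analytic on this ball. Every $\Phi_\nu$ satisfies $\Phi_\nu(-\xi)=\overline{\Phi_\nu(\xi)}$. After replacing $f_j(\xi)$ by $(f_j(\xi)+\overline{f_j(-\xi)})/2$, we may assume the same of $f_j$.

\medskip\noindent\textbf{Step 3}: Construct a noise density that absorbs the correction.\\
Let $\chi$ be a smooth, even, real function that equals $1$ on the unit ball and vanishes outside the ball of radius $2$. For $0<\delta\le\delta_0$ define real Schwartz functions by
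$$\hat\kappa_{j,\delta}(\xi)=f_j(\delta\xi)\chi(\xi).$$
Since $f_j(0)=0$, each $\kappa_{j,\delta}$ has integral zero, and each derivative of $\delta^{-1}\hat\kappa_{j,\delta}$ is bounded uniformly in $\delta$. Thus
$$\theta(z)=\sup_{0<\delta\le\delta_0}\ \delta^{-1}\sum_j\|w_j\|_\infty|\kappa_{j,\delta}(z)|$$
is bounded and decays faster than any power of $\|z\|$.

Let $\psi$ be a Schwartz probability density with $\hat\psi$ supported in the unit ball, for instance the normalized square of the transform of a small even bump function. Choose $t>0$ with $t\int\theta<1$, and let $\rho$ be the probability density proportional to
$$\psi+\sum_{n\ge1}t^n\,\psi*\theta^{*n}.$$
It has all moments, $\hat\rho$ is supported in the unit ball, and $t\,\theta*\rho\le\rho$. Fix $\delta<\min(t,\delta_0)$ and put
$$\rho_C=\rho+\sum_jw_j(C)\,\kappa_{j,\delta}*\rho.$$
Then $|\rho_C-\rho|\le\delta\,\theta*\rho\le(\delta/t)\rho$ and $\int\rho_C=1$. So each $\rho_C$ is a probability density bounded by $2\rho$.

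\medskip\noindent\textbf{Step 4}: Define the two systems.\\
In the first system let $C\sim\mu$, and let $\delta Z^O$ be independent of $C$ with density $\rho$. In the second let $C\sim\mu'$, and let $\delta Z^O$ have conditional density $\rho_C$. In both put $B=I-C^{-1}$ and $\epsilon=C^{-1}Z^O$. The vector of the $k+1$ observed characteristic functions is $\E[e^{\ii\xi^TZ^O}\Phi_C(\xi)]$. In the two systems it equals
$$\hat\rho(\xi/\delta)\,\Phi_\mu(\xi)\qquad\text{and}\qquad\hat\rho(\xi/\delta)\Big(\Phi_{\mu'}(\xi)+\sum_j\hat\kappa_{j,\delta}(\xi/\delta)\Phi_{w_j\mu'}(\xi)\Big).$$
Both vanish for $\|\xi\|>\delta$. For $\|\xi\|\le\delta$ we have $\hat\kappa_{j,\delta}(\xi/\delta)=f_j(\xi)$, and the two agree by \eqref{syzygy}. The systems are therefore equivalent.
\end{proof}

\subsection{Proof of part 3 of Theorem \ref{indep}}\label{pfindep}
\begin{proof}
\textbf{Step 1}: Reduce equivalence to finitely many linear equations.\\
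Let $H_0$ be the centre of the ball. Write $H=H_0+\delta N$, with $N$ in the unit ball and $\delta\le1$ small. For $\xi=(x,y)$ put $t=x+H_0^Ty$ and $F_i(s)=\exp(-t^TS_is-s^TS_is/2)$. Then $\phi_i(x+H^Ty)=\phi_i(t)F_i(\delta N^Ty)$. Taylor's formula gives
\begin{equation}\label{taylor}
F_i(\delta N^Ty)=1-\delta\,t^TS_iN^Ty+\delta^2\,y^TG_i(\xi,N)y,
\end{equation}
where
$$G_i(\xi,N)=N\left(\int_0^1(1-\tau)\nabla^2F_i(\tau\delta N^Ty)\,d\tau\right)N^T.$$
This matrix is entire and even in $\xi$, it is real for real $\xi$, and $G_i(0,N)=-\frac12NS_iN^T$. On $\mathbb C^d$ its norm is at most $a(1+\|\xi\|^2)e^{a\delta\|\xi\|^2}$, with $a$ independent of $\delta$ and $N$. Let $\psi_1(\xi,N),\dots,\psi_n(\xi,N)$ list the constant $1$, the entries of $N$, and the entries of $G_1,\dots,G_k$ on and above the diagonal.

\medskip\noindent\textbf{Step 2}: Solve the equations by entire functions.\\
Put $g(N)=b_W^TN\Gamma N^Tb_W$. The matrices $\Gamma,S_1,\dots,S_k$ are linearly independent. Evaluation at rank-one $N$ then shows that the polynomials $g,\psi_1(0,\cdot),\dots,\psi_n(0,\cdot)$ are linearly independent. Let $w_0,\dots,w_n$ be bounded functions on the unit ball that are dual to them under Lebesgue integration. They do not depend on $\delta$. Define
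$$M(\xi)=\Big(\int\psi_lw_j\,dN\Big)_{1\le l,j\le n},\qquad q(\xi)=\Big(\int\psi_lw_0\,dN\Big)_{1\le l\le n},$$
and set $f_0=\det M$ and $(f_1,\dots,f_n)^T=-\adj(M)q$. Then
\begin{equation}\label{cramer}
\sum_{j=0}^nf_j(\xi)\int\psi_l(\xi,N)w_j(N)\,dN=0\qquad\text{for all }\xi\text{ and }l.
\end{equation}
Since $M(0)=I$ and $q(0)=0$, we have $f_0(0)=1$ and $f_j(0)=0$ for $j\ge1$. The $f_j$ are entire, even and real on $\R^d$. If $na\delta<\sigma^2/8$, they are bounded by a multiple of $e^{\sigma^2\|\xi\|^2/8}$ on $\mathbb C^d$.

\medskip\noindent\textbf{Step 3}: Perturb the system.\\
Define real functions $\kappa_j$ by $\hat\kappa_j(\xi)=f_j(\xi)e^{-\sigma^2\xi^T\xi/4}$. Moving the contour of the inversion integral to $\R^d-\ii z/\sigma^2$ bounds $|\kappa_j(z)|$ by a multiple of $e^{-5\|z\|^2/(8\sigma^2)}$. Hence we can add a small nonzero multiple of $\sum_j\kappa_j(z)w_j(N)$ to the density of $(Z^O,N)$ and keep it nonnegative. By \eqref{taylor} and \eqref{cramer}, neither the total mass nor any observed characteristic function changes.

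The density of $N$ changes by a nonzero multiple of $w_0$. This function integrates affine functions to $0$ and $g$ to $1$. The integrand $b^TC\Gamma C^Tb$ in \eqref{worst} is $\delta^2g(N)$ plus an affine function of $N$, so $\cR_\Gamma(\beta)$ changes.
\end{proof}

\subsection{Proof of Theorem \ref{layers}}\label{pflayers}
For $\xi\in\R^d$ put $u=C^T\xi$. The following lemma removes the noise.

\begin{lemma}\label{diff}
Let $D_1,\dots,D_n$ be independent shifts with covariances $V_1,\dots,V_n$ and finite moments of order $2n$. Write $D_J=\sum_{j\in J}D_j$. Then
$$\sum_{J\subseteq\{1,\dots,n\}}(-1)^{n-|J|}\,\E\left[(\xi^TZ^{D_J})^{2n}\right]=\frac{(2n)!}{2^n}\,\E\prod_{j=1}^nu^TV_ju.$$
\end{lemma}
\begin{proof}
Expand $(\xi^TZ^O+\sum_{j\in J}u^TD_j)^{2n}$. The alternating sum retains only the monomials that contain every $u^TD_j$. Given $(C,Z^O)$, a monomial in which one of them has exponent one has mean zero. The total degree is $2n$, so only the monomial with all these exponents equal to two remains.
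\end{proof}

\begin{proof}[Proof of Theorem \ref{layers}]
Call a function of $\xi$ \emph{known} if it is determined by the observed laws. Derivatives of known polynomials are known. Let $\xi_l$ and $u_l$ be the blocks that belong to layer $l$. By acyclicity, $u_l-\xi_l$ is a random linear function of $\xi_{l+1},\dots,\xi_h$. In particular $u_h=\xi_h$. By \eqref{worst}, it suffices to show that $\E[u_lu_l^T]$ is known for all $l$, and in part 2 also $\E[u_ju_l^T]$ for $j<l$.

\medskip\noindent\textbf{Step 1}: Remove one layer at a time in part 1.\\
Let $V_l$ be the diagonal blocks of $\Cov(A)$, and put $q_l=\sum_{j\ge l}u_j^TV_ju_j$. By Lemma~\ref{diff}, $\E q_1^n$ is known for $n\le2^{h-1}$. Suppose that $l<h$ and that $\E q_l^n$ is known for $n\le2^{h-l}$. For $\xi$ supported on layer $l$ we have $q_l=\xi_l^TV_l\xi_l$, so $V_l$ is known. Next,
\begin{equation}\label{hessian}
\nabla^2_{\xi_l}\,q_l^2=8V_lu_lu_l^TV_l+4q_lV_l,
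\end{equation}
so $\E[u_lu_l^T]$ is known.

Let $s=u_l^TV_lu_l$, let $m_l$ be the size of the layer, and let $\Delta=\tr(V_l^{-1}\nabla^2_{\xi_l})$. Direct differentiation gives
\begin{align*}
\Delta(s^jq_l^n)={}&4n(n-1)s^{j+1}q_l^{n-2}+2n(m_l+4j)s^jq_l^{n-1}\\
&+2j(m_l+2j-2)s^{j-1}q_l^n.
\end{align*}
By induction on $j$, $\E[s^jq_l^n]$ is known whenever $n+2j\le2^{h-l}$. Since $q_{l+1}=q_l-s$, the binomial formula shows that $\E q_{l+1}^n$ is known for $n\le2^{h-l-1}$. Induction on $l$ proves part 1.

\medskip\noindent\textbf{Step 2}: Collect the known quantities in part 2.\\
Fix $l$ and put $q=u_l^TV_lu_l$ and $q'=u_l^TV_l'u_l$. By Lemma~\ref{diff}, $\E q$, $\E q'$ and $\E q^2$ are known. As in Step 1 they determine $V_l$ and $V_l'$. Equation \eqref{hessian}, with $q$ in place of $q_l$, then determines $\E[u_lu_l^T]$.

Let $j<l$ and $F\in\{q,q',q^2,qq'\}$. The design contains all the partial sums needed in Lemma~\ref{diff} to make $\E[(u_j^TV_ju_j)F]$ known. The gradient of this polynomial in $\xi_j$ is $2V_j\E[u_jF]$, because $F$ does not depend on $\xi_j$. Hence $\E[\alpha F]$ is known for each coordinate $\alpha$ of $u_j$. It remains to determine $\E[\alpha u_l]$.

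\medskip\noindent\textbf{Step 3}: Separate the cross terms.\\
The gradient $g=\nabla_{\xi_l}\alpha$ is a random vector that does not depend on $\xi$. Let $\partial_z$ be the derivative in $\xi_l$ in the direction $z$. By the Leibniz rule,
\begin{align*}
\partial_z^3(\alpha qq')={}&6(z^TV_lz)\,\partial_z(\alpha q')+6(z^TV_l'z)\,\partial_z(\alpha q)\\
&+24(g^Tz)(u_l^TV_lz)(u_l^TV_l'z).
\end{align*}
The same identity holds with $(q,V_l)$ in place of $(q',V_l')$. So the two cubic forms
$$\E\left[(g^Tz)(u_l^TV_lz)^2\right]\qquad\text{and}\qquad\E\left[(g^Tz)(u_l^TV_lz)(u_l^TV_l'z)\right]$$
are known.

Choose a basis $(z_a)$ of the layer with $z_a^TV_lz_c=\delta_{ac}$ and $V_l'z_a=\lambda_aV_lz_a$. Put $g_a=g^Tz_a$ and $y_a=u_l^TV_lz_a$, so that $q=\sum_cy_c^2$. Substitute $z=\sum_at_az_a$. The coefficient of $t_a^3$ in the first form is $\E[g_ay_a^2]$. For $a\neq c$, the coefficients of $t_at_c^2$ in the two forms are
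$$\E[g_ay_c^2]+2\E[g_cy_ay_c]\qquad\text{and}\qquad\lambda_c\E[g_ay_c^2]+(\lambda_a+\lambda_c)\E[g_cy_ay_c].$$
This linear system has determinant $\lambda_a-\lambda_c\ne0$. Thus every $\E[g_ay_c^2]$ is known, and so is $\E[g_aq]$. Finally,
$$2\E[\alpha y_a]=\partial_{z_a}\E[\alpha q]-\E[g_aq]$$
is known for every $a$. This determines $\E[\alpha u_l]$ and completes the proof.
\end{proof}

\end{document}
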